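# Retuned penalty parameters and sharp restricted isometry bounds for partial sparse and partial group sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** The Capped-$\ell_1$ model of Wu, Peng and Zhang has one penalty for its sparse part and another for its group sparse part. Their theory keeps both fixed, while their experiments retune each from the current iterate. In this paper we ask whether retuning can achieve something that no fixed convex penalty can, and we show that it can, for any number $r\ge2$ of parts. Firstly, every fixed convex penalty fails for some matrix with restricted isometry constant $\delta_{2\mathbf s}\le 11/19$ if $r=2$, and $\delta_{2\mathbf s}=O(r^{-1/2})$ in general. Secondly, weights selected from the data restore the sharp one-part bound $\delta_{2\mathbf s}<1/\sqrt2$ for every $r$. Thirdly, we give an explicit retuning rule with which the alternating proximal gradient (APG) algorithm converges linearly to the true signal, from any initial point and for every $r$, if $\delta_{2\mathbf s}<\sqrt{3/7}$ or $\delta_{2\mathbf s+1}<0.6917$. Finally, we determine the exact threshold of this rule, for large sparsity, at every order $q\mathbf s$ with $q>1.9$.

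**Keywords** Partial sparse and partial group sparse optimization; sparsity in levels; Capped-$\ell_1$ relaxation; alternating proximal gradient algorithm; restricted isometry property

**MSC(2010)** 90C26 · 94A12

## 1 Introduction

Many signals consist of parts with different structures. Suppose that we observe
$$\mathbf c=A\mathbf x^\circ+B\mathbf y^\circ+\mathbf e,$$
where $\mathbf x^\circ$ has at most $s_1$ nonzero entries, $\mathbf y^\circ$ has at most $s_2$ nonzero groups, and $\mathbf e$ is noise. Wu, Peng and Zhang [16] recover such signals by applying an APG algorithm to
$$\min_{\mathbf x,\mathbf y}\ \frac12\|A\mathbf x+B\mathbf y-\mathbf c\|^2+\lambda_1\sum_i\min\Big\{1,\frac{|x_i|}{\alpha_1}\Big\}+\lambda_2\sum_j\min\Big\{1,\frac{\|\mathbf y_{(j)}\|}{\alpha_2}\Big\}.\tag{1.1}$$
They prove convergence to a critical point for fixed parameters. In their experiments, however, $(\lambda_1,\alpha_1)$ is recomputed from $\mathbf x^k$ and $(\lambda_2,\alpha_2)$ from $\mathbf y^k$ at every iteration. With one part, retuning changes the scale of the penalty. With two, it also changes the balance between them. This suggests a question: *does retuning the balance make a signal with several parts as easy to recover as a signal with one?*

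We measure difficulty by the restricted isometry constant of $[A\ B]$ (Definition 2.1), and allow $r$ parts with budgets $\mathbf s=(s_1,\dots,s_r)$.

For one part, the reference [6] proved that $\ell_1$ minimization succeeds if $\delta_{qs}<\sqrt{1-1/q}$, and this is sharp for $q\ge4/3$ [6,7]. For $r$ parts, the reference [13] proved that the weights $s_l^{-1/2}$ succeed if $\delta_{2\mathbf s}<1/\sqrt{r+2}$. The decay in $r$ is necessary for such weights [1,5], and the reference [14] optimized fixed weights for two parts. Bounds independent of $r$ are known for greedy methods. The reference [1] obtained $\delta_{6\mathbf s}<1/\sqrt3$ for hard thresholding in levels, and regarded the dependence on $r$ as a basic difference between convex and greedy decoders. For one part, hard thresholding is known to succeed if $\delta_{2s}<1/3$ [8] or $\delta_{3s}<0.618$ [17].

Adaptive weights for separate parts were proposed in [2,10], to our knowledge without a guarantee of this kind. For one part, the reference [15] studied thresholds given by an order statistic. The statistic we use instead, the $\ell_1$ mass outside the largest entries, is taken from reweighted least squares [3,9], where it sets a smoothing parameter.

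Our results near order $2\mathbf s$ are as follows.

| Penalty | Result | Theorem |
|---|---|---|
| Any fixed convex function | can fail at $\delta_{2\mathbf s}\le11/19$ if $r=2$, and at $\delta_{2\mathbf s}\le3/\sqrt r$ if $r\ge9$ | 3.1 |
| Weights selected from a finite list | succeeds if $\delta_{2\mathbf s}<1/\sqrt2$; sharp | 4.1 |
| Capped-$\ell_1$, retuned within APG | succeeds if $\delta_{2\mathbf s}<\sqrt{3/7}\approx0.655$ | 5.4 |
| The same algorithm | succeeds if $\delta_{2\mathbf s+1}<\delta_*\approx0.6918$; sharp for the rule | 5.4, 6.1 |

The last three bounds hold for every $r$.

The rest of the paper is arranged as follows. Section 2 collects the basic estimates. Sections 3 and 4 treat fixed penalties and selected weights. Section 5 presents the retuned APG algorithm and its convergence. Section 6 gives examples showing sharpness, and Section 7 concludes.

## 2 Notations and preliminaries

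**Notations:** Let $M=[A\ B]$ and $\mathbf z=(\mathbf x,\mathbf y)$. An *atom* $z_i$, $i\in I$, is an entry of $\mathbf x$ or a group of $\mathbf y$, and $|z_i|$ is its Euclidean norm. We write $\|\mathbf z\|$ for the Euclidean norm, $\|\mathbf z\|_1=\sum_i|z_i|$, and $\mathbf z_K$ for the restriction to $K\subset I$. In examples, a real value assigned to an atom means that multiple of a fixed unit vector.

The set $I$ is partitioned into *parts* $I_1,\dots,I_r$ with budgets $1\le s_l\le|I_l|$, and $K_l=K\cap I_l$. In (1.1) the two parts are $\mathbf x$ and $\mathbf y$. For an integer vector $\mathbf d$, let $\Sigma_{\mathbf d}$ be the set of vectors with at most $d_l$ nonzero atoms in each $I_l$. Put
$$\sigma_l(\mathbf z)=\frac1{s_l}\min_{K\subset I_l,\,|K|=s_l}\|\mathbf z_{I_l\setminus K}\|_1,\qquad \|\mathbf h\|_*^2=\|\mathbf h\|^2+\sum_l\frac{\|\mathbf h_{I_l}\|_1^2}{s_l}.$$
The true signal is $\mathbf z^\circ\in\Sigma_{\mathbf s}$, and $S$ is a set containing its support with $|S_l|=s_l$ for all $l$.

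**Definition 2.1** [5,13] *The constant $\delta_{\mathbf d}(M)$ is the least $\delta\ge0$ such that $\big|\|M\mathbf z\|^2-\|\mathbf z\|^2\big|\le\delta\|\mathbf z\|^2$ for all $\mathbf z\in\Sigma_{\mathbf d}$.*

For $0<\delta<1$, and for $K$ with $|K_l|<d_l$ for all $l$, define
$$\rho(\delta)=\frac{\delta}{\sqrt{1-\delta^2}},\qquad\tau(\delta)=\frac{\sqrt2}{1-\delta},\qquad b_K(\mathbf h)^2=\sum_l\frac{\|\mathbf h_{I_l\setminus K}\|_1^2}{d_l-|K_l|}.$$
The next lemma applies the sparse representation of a polytope [6] in each part, as in [13].

**Lemma 2.2** *If $\delta_{\mathbf d}(M)\le\delta$ and $|K_l|<d_l$ for all $l$, then for every $\mathbf h$,*
$$\|\mathbf h_K\|\le\rho(\delta)\,b_K(\mathbf h)+\tau(\delta)\|M\mathbf h\|.$$

*Proof* Let $m_l=d_l-|K_l|$. Suppose some $i\in I_l\setminus K$ has $|h_i|>\|\mathbf h_{I_l\setminus K}\|_1/m_l$. Then $m_l\ge2$, and adding $i$ to $K$ increases $\|\mathbf h_K\|$ and decreases $b_K$. So we may assume that
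$$p_i:=m_l|h_i|/\|\mathbf h_{I_l\setminus K}\|_1\le1\qquad(i\in I_l\setminus K),$$
ignoring parts in which the denominator vanishes.

In each part the $p_i$ sum to $m_l$, so they are the inclusion probabilities of a random $m_l$-element set. Let $X_i=h_i/p_i$ on these sets and $X_i=0$ elsewhere. Then $\mathbb E(\mathbf h_K+X)=\mathbf h$, $\|X\|=b:=b_K(\mathbf h)$ and $\mathbf h_K+X\in\Sigma_{\mathbf d}$. With $u=\|\mathbf h_K\|$, Definition 2.1 gives
$$\langle M(\mathbf h_K+X),M\mathbf h_K\rangle\ge u^2-\delta u\sqrt{u^2+b^2}.$$
Taking expectations and using $\|M\mathbf h_K\|\le\sqrt2u$, we get
$$u-\delta\sqrt{u^2+b^2}\le\sqrt2\|M\mathbf h\|.$$
As a function of $u$, the left side vanishes at $\rho(\delta)b$ and has slope at least $1-\delta$. The claim follows. □

**Lemma 2.3** *Suppose in addition that $\frac32s_l\le d_l\le\bar qs_l$ for all $l$. Then $\|\mathbf h\|_*\le C(b_K(\mathbf h)+\|M\mathbf h\|)$, where $C$ depends only on $\delta$ and $\bar q$.*

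*Proof* Let $\Lambda^2=\sum_l\|\mathbf h_{I_l}\|_1^2/s_l$. The Cauchy–Schwarz inequality gives $\Lambda\le\sqrt{\bar q}\,(\|\mathbf h_K\|+b_K(\mathbf h))$, so Lemma 2.2 bounds $\Lambda$ as required.

Let $K'$ consist of the $s_l$ largest atoms of $\mathbf h$ in each part. Then $\|\mathbf h_{I\setminus K'}\|\le\Lambda$ and $b_{K'}(\mathbf h)\le\sqrt2\Lambda$. Lemma 2.2 applied to $K'$ bounds $\|\mathbf h_{K'}\|$. □

Our examples use matrices with a one-dimensional kernel, following [7].

**Lemma 2.4** *Let $\mathbf h\ne0$ and $0<\delta\le1$. Suppose $\|\mathbf h_U\|^2\le\frac{2\delta}{1+\delta}\|\mathbf h\|^2$ whenever $|U_l|\le d_l$ for all $l$. Then $M=\sqrt{1+\delta}\,(\mathrm{Id}-\mathbf h\mathbf h^\top/\|\mathbf h\|^2)$ satisfies $\delta_{\mathbf d}(M)\le\delta$.*

*Proof* For a unit vector $\mathbf z$ supported on such a $U$,
$$\|M\mathbf z\|^2=(1+\delta)\big(1-\langle\mathbf h_U,\mathbf z\rangle^2/\|\mathbf h\|^2\big)\in[1-\delta,1+\delta].\qquad\square$$

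## 3 Limitation of fixed convex penalties

In this section we extend the known obstruction for weighted norms [1,5,14] to every convex function chosen before the matrix.

**Theorem 3.1** *Let $s_l=s$ and $|I_l|\ge(\lceil\sqrt r\rceil+2)s$ for all $l$, and let $R$ be any real convex function. There exist $M$ and $\mathbf z^\circ\in\Sigma_{\mathbf s}$ such that $\mathbf z^\circ$ is not the unique minimizer of $R$ on $\{\mathbf z:M\mathbf z=M\mathbf z^\circ\}$, with*
$$\delta_{2\mathbf s}(M)\le11/19\ \text{ if } r=2,\qquad\delta_{2\mathbf s}(M)\le3/\sqrt r\ \text{ if } r\ge9.$$

*Proof* Let $j=\lceil\sqrt r\rceil+1$, and choose $j+1$ disjoint cells of $s$ atoms in each part. For $N\in\mathbb R^r_+$, let $Z(N)\subset\Sigma_{\mathbf s}$ be the finite set of vectors that, in each part $l$, equal $N_l$ on one cell and vanish elsewhere.

Start from $N^0=(j,\dots,j)$. Obtain $N^l$ from $N^{l-1}$ by subtracting $j/r$ from every entry and adding $j$ to entry $l$. All these vectors are positive, and $N^r=N^0$.

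Let $\mathbf z^\circ$ maximize $R$ on $\bigcup_lZ(N^l)$, say $\mathbf z^\circ\in Z(N^{l-1})$. Let $\mathbf h$ equal $-j/r$ on the occupied cell of every part, $1$ on the other $j$ cells of part $l$, and $0$ elsewhere. Then $\mathbf z^\circ+\mathbf h$ is nonnegative and constant on cells, and its cell values in each part sum to the corresponding entry of $N^l$. Hence it lies in the convex hull of $Z(N^l)$, and $R(\mathbf z^\circ+\mathbf h)\le R(\mathbf z^\circ)$.

Take $M$ from Lemma 2.4, so that $M\mathbf h=0$. We have $\|\mathbf h\|^2=s(j^2/r+j)$. If $r=2$, then $j=3$ and $\|\mathbf h_U\|^2\le\frac{11}{2}s$, so $\delta=11/19$ is admissible. In general $\|\mathbf h_U\|^2\le s(j^2/r+2)$, so we may take
$$\delta=\frac{j^2/r+2}{j^2/r+2j-2}.$$
For $r\ge9$ we have $\sqrt r+1\le j\le2\sqrt r$, and this is at most $3/\sqrt r$. □

## 4 Exact recovery with selected weights

For $\mathbf w\in(0,\infty)^r$ consider
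$$\min_{\mathbf z}\ R_{\mathbf w}(\mathbf z):=\sum_l\frac{w_l}{\sqrt{s_l}}\|\mathbf z_{I_l}\|_1\quad\text{s.t.}\quad\|M\mathbf z-\mathbf c\|\le\varepsilon.\tag{4.1}$$
By Theorem 3.1, no single $\mathbf w$ attains the one-part bound. The following theorem shows that a finite list does. The passage from separate norm constraints to a signal-dependent weight is familiar in demixing [11].

**Theorem 4.1** *Let $q\ge2$, $0<\delta<\sqrt{1-1/q}$ and $d_l=\lceil qs_l\rceil$. There are a finite set $W\subset(0,\infty)^r$ and a constant $C$, depending only on $r,q,\delta$, such that the following hold whenever $\delta_{\mathbf d}(M)\le\delta$, $\mathbf z^\circ\in\Sigma_{\mathbf s}$ and $\|\mathbf e\|\le\varepsilon$.*

(i) *For some $\mathbf w\in W$, every solution of (4.1) is within $C\varepsilon$ of $\mathbf z^\circ$.*

(ii) *Solve (4.1) for each $\mathbf w\in W$, keep the $s_l$ largest atoms in each part, and let $\hat{\mathbf z}$ be the candidate with the least residual. Then $\|\hat{\mathbf z}-\mathbf z^\circ\|\le C\varepsilon$.*

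*Proof* (i). Define $\mathbf u(\mathbf h),\mathbf v(\mathbf h)\in\mathbb R^r$ by
$$u_l=\frac1{\sqrt{s_l}}\sum_{i\in S_l,\ z_i^\circ\ne0}\frac{\langle z_i^\circ,h_i\rangle}{|z_i^\circ|},\qquad v_l=\frac{\|\mathbf h_{I_l\setminus S}\|_1}{\sqrt{s_l}}.$$
Then $R_{\mathbf w}(\mathbf z^\circ+\mathbf h)-R_{\mathbf w}(\mathbf z^\circ)\ge\langle\mathbf w,\mathbf u+\mathbf v\rangle$.

Write $\rho(\delta)/\sqrt{q-1}=1-2\eta$, where $0<\eta<1/2$, and let $\tau=\tau(\delta)$. Lemma 2.2 gives
$$\|\mathbf u\|\le\|\mathbf h_S\|\le(1-2\eta)\|\mathbf v\|+\tau\|M\mathbf h\|.\tag{4.2}$$
Let $W_0=\{\eta r^{-1/2}\mathbf 1+\mathbf p:\ \mathbf p\ge0,\ \|\mathbf p\|\le1\}$ and
$$G(\mathbf w,\mathbf h)=\langle\mathbf w,\mathbf u+(1-\eta)\mathbf v\rangle+2\tau\|M\mathbf h\|.$$
Given $\mathbf h$, choose $\mathbf p=\mathbf v/\|\mathbf v\|$, or $\mathbf p=0$ if $\mathbf v=0$. By (4.2),
$$G\ge(1-\eta)\|\mathbf v\|-(1+\eta)\|\mathbf u\|+2\tau\|M\mathbf h\|\ge0.$$
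The function $G$ is continuous, affine in $\mathbf w$ and convex in $\mathbf h$, and $W_0$ is compact and convex. The minimax theorem [12] therefore gives a single $\mathbf w^*\in W_0$ with $G(\mathbf w^*,\mathbf h)\ge0$ for all $\mathbf h$. Thus
$$\langle\mathbf w^*,\mathbf u+\mathbf v\rangle\ge\eta^2r^{-1/2}\|\mathbf v\|-2\tau\|M\mathbf h\|.$$

Let $W\subset W_0$ be a finite $\eta^2/(4\sqrt r)$-net, and let $\mathbf w\in W$ be nearest to $\mathbf w^*$. Since $\|\mathbf u+\mathbf v\|\le2\|\mathbf v\|+\tau\|M\mathbf h\|$,
$$R_{\mathbf w}(\mathbf z^\circ+\mathbf h)-R_{\mathbf w}(\mathbf z^\circ)\ge\frac{\eta^2}{2\sqrt r}\|\mathbf v\|-3\tau\|M\mathbf h\|.$$
If $\mathbf z^\circ+\mathbf h$ solves (4.1), the left side is nonpositive and $\|M\mathbf h\|\le2\varepsilon$. Hence $\|\mathbf v\|=O(\varepsilon)$, and Lemma 2.3 with $K=S$ proves (i).

(ii). Truncation is a projection onto $\Sigma_{\mathbf s}$, so it at most doubles the error in (i). Since $\delta_{2\mathbf s}(M)\le\delta$, that candidate has residual $O(\varepsilon)$, and so does $\hat{\mathbf z}$. Finally, $\sqrt{1-\delta}\,\|\hat{\mathbf z}-\mathbf z^\circ\|\le\|M(\hat{\mathbf z}-\mathbf z^\circ)\|=O(\varepsilon)$. □

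**Remark 4.2** (1) The bound is sharp. By [6], for every $\delta>\sqrt{1-1/q}$ and all large $s$, $\ell_1$ minimization fails for some matrix with $\delta_{\lceil qs\rceil}<\delta$. Take $M$ block diagonal, with this matrix on one part and the identity on the others. Then no weights succeed.

(2) For two parts, the number of convex problems in (ii) is independent of the dimensions and budgets. It grows at least exponentially with $r$, which motivates the next section.

## 5 Alternating proximal gradient algorithm with retuning

### 5.1 Scheme of the algorithm

In the proof of Theorem 4.1, the weight that corrects a given error is essentially its mass outside $S$. This mass is unknown, and we replace it by its observable lower bound $s_l\sigma_l(\mathbf z)$.

**Algorithm 1** Retuned APG algorithm

- **Initialize:** Choose $a,\mu,t_1,t_2>0$ and any $\mathbf z^0$, and set $k=0$.
- **Step 1.** Put $\sigma_l^k=\sigma_l(\mathbf z^k)$ and
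$$P_k(\mathbf z)=\mu\sum_l\sigma_l^k\sum_{i\in I_l}\min\{|z_i|,a\sigma_l^k\}.$$
- **Step 2.** Compute
$$\mathbf x^{k+1}\in\arg\min_{\mathbf x}\ \tfrac1{2t_1}\|\mathbf x-\mathbf x^k+t_1A^\top(A\mathbf x^k+B\mathbf y^k-\mathbf c)\|^2+P_k(\mathbf x,\mathbf y^k),$$
$$\mathbf y^{k+1}\in\arg\min_{\mathbf y}\ \tfrac1{2t_2}\|\mathbf y-\mathbf y^k+t_2B^\top(A\mathbf x^{k+1}+B\mathbf y^k-\mathbf c)\|^2+P_k(\mathbf x^{k+1},\mathbf y).$$
Increase $k$ by one and return to Step 1.

Here $P_k$ is the Capped-$\ell_1$ penalty with $\alpha_l=a\sigma_l^k$ and $\lambda_l=\mu a(\sigma_l^k)^2$. Step 2 is the APG step of [16].

### 5.2 Convergence analysis

For $2/3\le\delta<1$ define
$$q(\delta)=\frac1{1-\delta^2}+\frac{\delta(1-\delta)}{4(1+\delta)(2\delta-1)}.\tag{5.1}$$
The first term is the sharp order for one part. The second is below $0.074$ for $\delta\ge1/\sqrt2$ and tends to zero as $\delta\to1$.

**Assumption 5.1** *We have $\delta_{\mathbf d}(M)\le\delta_0$ with $0<\delta_0<\delta$, where either*

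(a) *$\delta=\sqrt{3/7}$ and $d_l=2s_l$, or*

(b) *$2/3\le\delta<1$ and $d_l=\lceil q(\delta)s_l\rceil+1$.*

The equation $q(\delta)=2$ reads $17\delta^3-10\delta^2-7\delta+4=0$ and has the root $\delta_*\approx0.6918$. Similarly $q(\delta)=3$ at $\delta\approx0.8142$, against the one-part value $\sqrt{2/3}\approx0.8165$.

Write $\rho=\rho(\delta)$. In case (b) put
$$\gamma=\frac{1-\delta}{3\delta-1}\in(0,\tfrac13],\qquad\kappa=\sqrt{\frac{1-\delta}{1+\delta}},\qquad T=q(\delta)-1.$$
Direct calculation gives
$$\kappa^2+2\rho\kappa=1,\qquad\frac\kappa\rho=\frac{1-\delta}{\delta}=\frac{2\gamma}{1+\gamma},\qquad T=\frac{\rho^2}{1-\gamma^2}.\tag{5.2}$$

Let $\Gamma_l(\mathbf h)=\|\mathbf h_{I_l\setminus S}\|_1-\|\mathbf h_{S_l}\|_1$. The next lemma is the main step. Both sides of its inequality can be summed over the parts without loss, which is why $r$ disappears.

**Lemma 5.2** *Let $\mathbf z$ be arbitrary and $\mathbf h=\mathbf z-\mathbf z^\circ$. Put $w_l=3\sigma_l(\mathbf z)$ in case (a) and $w_l=2(1+\gamma)\sigma_l(\mathbf z)$ in case (b). For each $l$ there is $K_l\subset I_l$ with $|K_l|<d_l$ and*
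$$\rho^2\frac{\|\mathbf h_{I_l\setminus K_l}\|_1^2}{d_l-|K_l|}-\|\mathbf h_{K_l}\|^2\le w_l\Gamma_l(\mathbf h).\tag{5.3}$$

*Proof* We work within one part and drop $l$. Since $\mathbf h=\mathbf z$ outside $S$, we have $\|\mathbf h_{S^c}\|_1\ge s\sigma$.

(a). Here $\rho^2=3/4$. Let $K$ index the $s$ largest atoms of $\mathbf h$, and put $u=\|\mathbf h_K\|_1/s$ and $v=\|\mathbf h_{K^c}\|_1/s$. Then
$$\|\mathbf h_K\|^2\ge su^2,\qquad\Gamma/s\ge2\max\{v,\sigma\}-u-v.$$
Outside $S$ and the $s$ largest atoms of $\mathbf z$, the mass of $\mathbf h$ is at most $s\sigma$. Hence $u+v\le2u+\sigma$, that is, $\sigma\ge v-u$. It suffices to show that
$$E:=3\sigma\big(2\max\{v,\sigma\}-u-v\big)+u^2-\tfrac34v^2\ge0.$$

- If $\sigma\ge v$, then $E\ge3\sigma(\sigma-u)+u^2-\frac34\sigma^2=(u-\frac32\sigma)^2$.
- If $\sigma\le v\le u$, then $E\ge3v(v-u)+u^2-\frac34v^2=(u-\frac32v)^2$.
- If $\sigma\le v$ and $u\le v$, then $E\ge3(v-u)^2+u^2-\frac34v^2=(2u-\frac32v)^2$.

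(b). For $\nu,u\ge0$ let $\psi_\nu(u)=\min\{2\rho\nu u,\ \nu^2-u^2\}$. By (5.2), the two branches meet at $u=\kappa\nu$. We first find $K$ and $\nu$ such that the left side $V$ of (5.3) satisfies
$$V\le\sum_i\psi_\nu(|h_i|)-(d-1)\nu^2.\tag{5.4}$$
If $\mathbf h$ has fewer than $d$ nonzero atoms, take $K$ to be its support and $\nu=0$.

Otherwise start with $K=\emptyset$ and decrease $\nu$ from $+\infty$. Move atoms into $K$ one at a time when $\kappa\nu$ reaches their magnitude. The quantity
$$m=|K|+\rho\|\mathbf h_{K^c}\|_1/\nu$$
starts from $0$ and increases continuously between moves. It jumps by $1-\rho\kappa\in(0,1)$ at each move and eventually reaches at least $d$. Stop the first time $m\ge d-1$. Then $m<d$, so $|K|<d$ and $\rho\|\mathbf h_{K^c}\|_1/(d-|K|)\le\nu$. Therefore
$$V\le\rho\nu\|\mathbf h_{K^c}\|_1-\|\mathbf h_K\|^2=\sum_i\psi_\nu(|h_i|)-m\nu^2,$$
which gives (5.4).

For $i\in S$ we have $\psi_\nu(|h_i|)+w|h_i|\le\nu^2+w^2/4$. For the other atoms we claim that
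$$\sum_{i\notin S}\big(\psi_\nu(|z_i|)-w|z_i|\big)\le s(2\rho\nu-w)\sigma+s(2\rho\nu-w)_+\kappa\nu.$$
If $2\rho\nu\le w$, this follows from $\psi_\nu(u)\le2\rho\nu u$ and $\|\mathbf z_{S^c}\|_1\ge s\sigma$. If $2\rho\nu>w$, it follows from
$$\psi_\nu(u)-wu\le(2\rho\nu-w)\min\{u,\kappa\nu\},\qquad\sum_i\min\{|z_i|,\kappa\nu\}\le s\sigma+s\kappa\nu.$$

Now use $d-1\ge(1+T)s$, put $\xi=\rho\nu$, and apply (5.2):
$$\begin{aligned}\frac{V-w\Gamma}s&\le\frac{w^2}4-T\nu^2+(2\rho\nu-w)\sigma+(2\rho\nu-w)_+\kappa\nu\\&=-\frac{\big(\xi-(1-\gamma^2)\sigma\big)^2}{1-\gamma^2}+\frac{4\gamma}{1+\gamma}\,\xi\,\big(\xi-(1+\gamma)\sigma\big)_+.\end{aligned}$$
Since
$$\xi-(1-\gamma^2)\sigma=\gamma\xi+(1-\gamma)\big(\xi-(1+\gamma)\sigma\big),$$
the inequality $(u+v)^2\ge4uv$ shows that the right side is nonpositive. □

**Lemma 5.3** *Under Assumption 5.1 there are $c_0,C_0>0$, depending only on $\delta_0$ and $\delta$, such that every $\mathbf z=\mathbf z^\circ+\mathbf h$ satisfies*
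$$\sum_l\sigma_l(\mathbf z)\Gamma_l(\mathbf h)\ge c_0\|\mathbf h\|_*^2-C_0\|M\mathbf h\|^2.$$

*Proof* Sum (5.3) over $l$, let $K=\bigcup_lK_l$, and apply Lemma 2.2 with $\delta_0$. This gives
$$\sum_lw_l\Gamma_l\ge\rho^2b_K^2-\big(\rho(\delta_0)b_K+\tau(\delta_0)\|M\mathbf h\|\big)^2.$$
By Young's inequality, the right side is at least $\frac12(\rho^2-\rho(\delta_0)^2)b_K^2-C\|M\mathbf h\|^2$, with $C$ depending only on $\delta_0,\delta$. Each $w_l$ is the same constant multiple of $\sigma_l(\mathbf z)$, so Lemma 2.3 finishes the proof. □

**Theorem 5.4** *Suppose Assumption 5.1 holds, $t_1<\|A\|^{-2}$ and $t_2<\|B\|^{-2}$. Put*
$$t=\min\{t_1,t_2\},\qquad\theta=\min\{t_1^{-1}-\|A\|^2,\ t_2^{-1}-\|B\|^2\},\qquad\omega=\max_l\frac{|I_l|}{s_l}.$$
*Let $a\ge4/c_0$ and $0<\mu\le\min\{1/(4C_0),\ c_0\theta/(2\omega)\}$. Then for every $\mathbf z^\circ\in\Sigma_{\mathbf s}$, every $\mathbf e$ and every $\mathbf z^0$, Algorithm 1 satisfies*
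$$\|\mathbf z^k-\mathbf z^\circ\|^2\le\frac1{\theta t}\left(\frac{\|\mathbf z^0-\mathbf z^\circ\|^2}{(1+c_0\mu t)^k}+\frac{2\|\mathbf e\|^2}{c_0\mu}\right).$$

*Proof* Write $\mathbf h^k=\mathbf z^k-\mathbf z^\circ$, $\mathbf h=\mathbf h^{k+1}$ and $\Delta=(\Delta_x,\Delta_y)=\mathbf z^{k+1}-\mathbf z^k$. Define $\mathbf g=(\mathbf g_x,\mathbf g_y)$ by
$$\begin{aligned}\Delta_x/t_1+A^\top(M\mathbf h-A\Delta_x-B\Delta_y-\mathbf e)+\mathbf g_x&=0,\\ \Delta_y/t_2+B^\top(M\mathbf h-B\Delta_y-\mathbf e)+\mathbf g_y&=0.\end{aligned}\tag{5.5}$$
Thus $-\mathbf g$ is the gradient of the quadratic terms in Step 2 at the minimizers.

We first bound $\langle\mathbf g,\mathbf h\rangle$ from below. The penalty on an atom $i\in I_l$ is $\mu\sigma_l^k$-Lipschitz and radially nondecreasing. Optimality therefore gives $|g_i|\le\mu\sigma_l^k$ and $\langle g_i,z_i^{k+1}\rangle\ge0$. If $|z_i^{k+1}|<a\sigma_l^k$, this inner product equals $\mu\sigma_l^k|z_i^{k+1}|$. So in all cases
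$$\langle g_i,z_i^{k+1}\rangle\ge\mu\sigma_l^k|z_i^{k+1}|-\frac\mu a|z_i^{k+1}|^2.$$
Using this outside $S$, and the bound on $|g_i|$ inside $S$, we obtain
$$\langle\mathbf g,\mathbf h\rangle\ge\mu\sum_l\sigma_l^k\Gamma_l(\mathbf h)-\frac\mu a\|\mathbf h\|^2.$$
Moreover $|\sigma_l^k-\sigma_l^{k+1}|\le\|\Delta_{I_l}\|_1/s_l\le\sqrt{\omega/s_l}\,\|\Delta_{I_l}\|$. Hence replacing $\sigma_l^k$ by $\sigma_l^{k+1}$ changes the sum by at most
$$\sqrt\omega\,\|\Delta\|\,\|\mathbf h\|_*\le\frac{c_0}4\|\mathbf h\|_*^2+\frac\omega{c_0}\|\Delta\|^2.$$
Lemma 5.3 and the conditions on $a$ and $\mu$ now yield
$$2\langle\mathbf g,\mathbf h\rangle\ge c_0\mu\|\mathbf h\|^2-\tfrac12\|M\mathbf h\|^2-\theta\|\Delta\|^2.\tag{5.6}$$Next we use a metric of the type introduced for alternating steps in [4]. Let
$$Q=\operatorname{diag}(t_1^{-1}\mathrm{Id}-A^\top A,\ t_2^{-1}\mathrm{Id}),\qquad\|\mathbf h\|_Q^2=\langle Q\mathbf h,\mathbf h\rangle.$$
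Then $\theta\,\mathrm{Id}\preceq Q\preceq t^{-1}\mathrm{Id}$. Pairing (5.5) with $2\mathbf h$ gives
$$\|\mathbf h\|_Q^2-\|\mathbf h^k\|_Q^2+\|\Delta\|_Q^2+2\langle M\mathbf h,M\mathbf h-B\Delta_y-\mathbf e\rangle+2\langle\mathbf g,\mathbf h\rangle=0.$$
The fourth term is at least $\frac12\|M\mathbf h\|^2-\|B\Delta_y\|^2-2\|\mathbf e\|^2$, and $\|\Delta\|_Q^2-\|B\Delta_y\|^2\ge\theta\|\Delta\|^2$. Together with (5.6), this gives
$$(1+c_0\mu t)\|\mathbf h^{k+1}\|_Q^2\le\|\mathbf h^k\|_Q^2+2\|\mathbf e\|^2.$$
Iterating and using the bounds on $Q$ proves the theorem. □

**Remark 5.5** Sample the atoms of any $\mathbf v$ as in Lemma 2.2, with probabilities $\min\{1,s_l|v_i|/\|\mathbf v_{I_l}\|_1\}$. This gives $X\in\Sigma_{\mathbf s}$ with $\mathbb EX=\mathbf v$ and $\mathbb E\|X\|^2\le\|\mathbf v\|_*^2$. Hence $\|M\mathbf v\|^2\le2\|\mathbf v\|_*^2\le4\omega\|\mathbf v\|^2$, with two consequences.

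(1) We may take $t_1=t_2=1/(8\omega)$, and choose $a,\mu$ depending only on $\delta_0,\delta$. After $O(\omega\log(1/\epsilon))$ iterations the error is $O(\epsilon\|\mathbf z^0-\mathbf z^\circ\|+\|\mathbf e\|)$. These constants depend only on $\delta_0,\delta$, and the noise level need not be known.

(2) If the signal is $\mathbf z^\circ+\mathbf v$ with $\mathbf z^\circ\in\Sigma_{\mathbf s}$, the same estimate holds with $\|\mathbf e\|+\|\mathbf v\|_*$ in place of $\|\mathbf e\|$.

## 6 Examples and sharpness

### 6.1 Sharpness of the threshold

The second term in (5.1) is necessary for Algorithm 1, already for one sparse part and one group sparse part.

**Theorem 6.1** *Let $2/3\le\delta<1$ and $1<q<q(\delta)$. For all large $s$ there is a matrix $M$, with two parts, $s_1=s_2=s$ and $d_l=\lceil qs\rceil+1$, such that $\delta_{\mathbf d}(M)<\delta$ and the following holds. For any $a\ge2$, any $t_1,t_2>0$ and all sufficiently small $\mu>0$, there is $\mathbf z^\circ\in\Sigma_{\mathbf s}$ for which Algorithm 1 with $\mathbf c=M\mathbf z^\circ$ has a fixed point other than $\mathbf z^\circ$.*

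*Proof* We place one equality case of Lemma 5.2(b) in each part. Put $\bar\sigma_1=(1-2\gamma)^{-1/2}$, $\bar\sigma_2=1$, $u_l=(1+\gamma)\bar\sigma_l$, and
$$\beta_1=2\gamma(1-\gamma)\bar\sigma_1,\qquad\beta_2=\frac{2\gamma(1-\gamma)}{1-2\gamma},\qquad j_1=\frac{\bar\sigma_1}{\beta_1},\qquad j_2=1+\frac1{\beta_2}.$$
Since $\gamma\le1/3$, we have $\beta_l\le u_l\le\frac43\bar\sigma_l$. Also
$$\sum_l\bar\sigma_l(j_l\beta_l-u_l)=-\gamma\bar\sigma_1^2+\frac\gamma{1-2\gamma}=0.\tag{6.1}$$

With $\xi_l=(1+\gamma)\beta_l/(2\gamma)$, (5.2) gives
$$\frac{2\delta(u_l^2+j_l\beta_l^2)-(1+\delta)(u_l^2+T\beta_l^2)}{1-\delta}=2\xi_lj_l\beta_l-\frac{\xi_l^2}{1-\gamma^2}-u_l^2.$$
Here $\xi_1=(1-\gamma^2)\bar\sigma_1$ and $\xi_2=(1-\gamma^2)/(1-2\gamma)$. The right side equals $-2\gamma(1+\gamma)/(1-2\gamma)$ for $l=1$, and the opposite number for $l=2$. Since $q-1<T$, summing gives
$$(1+\delta)\sum_l\big(u_l^2+(q-1)\beta_l^2\big)<2\delta\sum_l(u_l^2+j_l\beta_l^2).\tag{6.2}$$
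Choose $u_2'>u_2$ and $\delta'<\delta$ close enough that (6.2) persists with these values, and let $u_1'=u_1$.

In part $l$, let $\mathbf h$ equal $-u_l'$ on a set $S_l$ of $s$ atoms, $\beta_l$ on a disjoint set $J_l$ of $\lfloor j_ls\rfloor$ atoms, and $0$ elsewhere. If $|U_l|\le d_l$, then
$$\|\mathbf h_U\|^2\le\sum_l\big(s(u_l')^2+(d_l-s)\beta_l^2\big).$$
So for large $s$, (6.2) and Lemma 2.4 give $M$ with $\delta_{\mathbf d}(M)\le\delta'$ and
$$M^\top M=L(\mathrm{Id}-\mathbf h\mathbf h^\top/\|\mathbf h\|^2),\qquad L=1+\delta'.$$

Let $\mathbf z$ equal $\zeta_1$ on $S_1\cup J_1$, $\zeta_2$ on $J_2$, and $0$ elsewhere. Its statistics are $\sigma_1=\zeta_1|J_1|/s$ and $\sigma_2=\zeta_2(|J_2|/s-1)$. Determine $\zeta_l>0$ by
$$\zeta_l+\mu\sigma_l/L=\beta_l.$$
Let $\mathbf g$ equal $\mu\sigma_1$ on $S_1\cup J_1$, $\mu\sigma_2$ on $J_2$, $\chi\mu\sigma_2$ on $S_2$, and $0$ elsewhere, where $\chi$ is chosen so that $\langle\mathbf g,\mathbf h\rangle=0$.

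As $s\to\infty$ and $\mu\to0$ we have $\zeta_l\to\beta_l$ and $\sigma_l\to\bar\sigma_l$, so (6.1) gives $\chi\to u_2/u_2'$. Thus, for large $s$ and small $\mu$,
$$0<\chi<1,\qquad\zeta_l+2t_l\mu\sigma_l<a\sigma_l.\tag{6.3}$$

Set $\mathbf z^\circ=\mathbf z-\mathbf h+\mathbf g/L$. It vanishes outside $S_1\cup S_2$, so $\mathbf z^\circ\in\Sigma_{\mathbf s}$ and $\mathbf z^\circ\ne\mathbf z$. Moreover $M^\top M(\mathbf z-\mathbf z^\circ)=-\mathbf g$, so the gradient step from $\mathbf z$ in part $l$ is $\mathbf z+t_l\mathbf g$.

The proximal step moves each atom by at most $t_l\mu\sigma_l$. By (6.3) its output lies strictly below the cap, so it coincides with soft thresholding at level $t_l\mu\sigma_l$. This returns $\mathbf z$ in both parts. □

### 6.2 The order statistic rule

The experiments of [16] use the $(s_2+1)$-th largest group norm $\pi$ of $\mathbf y^k$, with $\alpha_2=1.8\pi$ and $\lambda_2=\pi\alpha_2/t_2$. This rule has no analogue of Theorem 5.4.

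**Example 6.2** Let $A^\top A=\mathrm{Id}$ and $A^\top B=0$, and let $s=s_2$ be large. Let $\mathbf u$ equal $1$ on $s$ groups, and let $\mathbf v$ equal $1$ on one further group. Choose
$$B^\top B=\mathrm{Id}+\epsilon(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top),\qquad s\epsilon(1+t_2\epsilon)=1+t_2,\quad\epsilon>0.$$
All restricted isometry constants of $M$ are at most $(1+t_2)/\sqrt s$.

Take $\mathbf e=0$, $\mathbf y^\circ=(1+t_2^{-1}+\epsilon)\mathbf u$ and $\mathbf y=\mathbf u+\mathbf v$. Then $\pi=1$ and $B^\top B(\mathbf y-\mathbf y^\circ)=-\mathbf y/t_2$, so the gradient step is $2\mathbf y$. The proximal map shrinks by $1$ every group whose norm lies in $(1,2.3)$. Hence $\mathbf y\ne\mathbf y^\circ$ is a fixed point of the $\mathbf y$-update.

## 7 Conclusion

We studied what is gained by retuning the penalty parameters of the partial sparse and partial group sparse model. Every fixed convex penalty pays for the number of parts, whereas weights selected from the data attain the sharp one-part bound. A single run of APG, retuned by the tail mass of each part, converges linearly under bounds independent of the number of parts, and (5.1) is its exact asymptotic threshold for small $\mu$.

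The constant $\sqrt{3/7}$, valid at order exactly $2\mathbf s$ for all budgets, is not claimed to be optimal. We also leave open whether the gap between $0.6918$ and $1/\sqrt2$ can be closed in time polynomial in $r$.
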